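# Optimal Regret through a Few IID Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of an online convex optimization game equals a supremum over all joint distributions of the adversary's $T$ moves. We show that almost all of this freedom can be given up. If the losses lie in $[0,1]$ and span a space of dimension $r$, then processes made of $O(\varepsilon^{-1}r\log T)$ i.i.d. blocks attain a $1-\varepsilon$ fraction of the minimax regret, up to an additive $O(r/\varepsilon)$ that does not depend on $T$. No curvature or smoothness is assumed, and the set of outcomes may be infinite. When the regret is of order $\sqrt T$, the number of blocks need not grow with $T$. Once the regret exceeds $100r$, a restriction to $B$ blocks costs a factor $O(1+r\log T/B)$. We construct games showing that this trade-off is sharp.

## 1 Introduction

Statistical learning deals with data drawn from one fixed distribution, while online learning allows an adversary to choose each observation. Between these two models lies a source that changes its distribution only a few times. This paper asks how many changes make such a source as harmful as an adversary.

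Abernethy, Agarwal, Bartlett and Rakhlin [2] connected the two models by expressing the optimal regret as a supremum over stochastic processes. Their formula is exact, but the process may choose a new conditional distribution in every round. They also showed that i.i.d. processes are not enough: for the quadratic loss these give constant regret, while the optimal regret is of order $\log T$ [12]. Sequential complexities [11] later gave upper bounds that are tight for important families of losses.

For arbitrary losses, the strongest comparison we know is due to Frongillo, Luo, Mehta and Schneider [3]. For every proper loss on $K\le T$ outcomes, they show that the optimal regret is at most $O(K\log T)$ times the best i.i.d. regret. This determines the value of the game up to a factor that grows with both $K$ and $T$.

Here we recover the value up to a factor arbitrarily close to one, using a logarithmic number of i.i.d. blocks. We also determine the cost of using fewer blocks. For a single block, this replaces the number of outcomes in [3] by the rank of the loss, and shows that the factor $K\log T$ cannot be improved. Our ratio bounds assume a bounded loss and a regret that exceeds a constant times the rank. The bound of [3] needs neither assumption and comes with an algorithm.

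We work in the setting of [2]. The player's set $\mathcal F$ is convex and compact, and the adversary's set $\mathcal Z$ is compact. The loss $\ell:\mathcal Z\times\mathcal F\to\mathbb R$ is continuous, and convex in its second argument. We rescale it to take values in $[0,1]$.

> **The game.** In each round $t=1,\dots,T$, the player picks $f_t\in\mathcal F$, the adversary reveals $z_t\in\mathcal Z$, and the player pays $\ell(z_t,f_t)$.

We write $\mathcal R_T$ for the minimax value of the regret $\sum_t\ell(z_t,f_t)-\inf_f\sum_t\ell(z_t,f)$.

## 2 Restricting the Supremum

Theorem 1 of [2] states that $\mathcal R_T=\sup_{\mathbf p}\mathcal R_T(\mathbf p)$, where $\mathbf p$ ranges over all distributions on $\mathcal Z^T$ and

$$
\mathcal R_T(\mathbf p)=\mathbb E\left[\sum_{t=1}^T\inf_{f}\mathbb E\big[\ell(Z_t,f)\mid Z_1^{t-1}\big]-\inf_f\sum_{t=1}^T\ell(Z_t,f)\right].
$$

We restrict this supremum to the following family.

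**Definition 1.** A *$B$-block distribution* is generated in $B$ steps. In each step, a length $n\ge0$ and a finitely supported distribution $q$ on $\mathcal Z$ are chosen as functions of the outcomes so far, and the next $n$ outcomes are drawn i.i.d. from $q$. The lengths sum to $T$. Let $\mathcal R_T^{(B)}$ be the supremum of $\mathcal R_T(\mathbf p)$ over these distributions.

These quantities interpolate between the two ends of the hierarchy in [2]:

$$
\mathcal R_T^{\mathrm{i.i.d.}}=\mathcal R_T^{(1)}\le\mathcal R_T^{(2)}\le\dots\le\mathcal R_T^{(T)}=\mathcal R_T .
$$

The *rank* of a loss is the dimension of the span of the functions $\ell(z,\cdot)$, $z\in\mathcal Z$. It is at most $K$ for $K$ outcomes and at most $N$ for $N$ experts. In $\mathbb R^n$, it is at most $n+1$ for linear losses and at most $n+2$ for the squared distance.

**Theorem 2.** *Suppose $\ell$ is uniformly within $\delta\ge0$ of a continuous $[0,1]$-valued loss of rank at most $r$, where $r\ge1$. Let $0<\varepsilon\le1$ and $a\ge18r/\varepsilon$. Then*

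$$
\mathcal R_T^{(B)}\ \ge\ e^{-\varepsilon}\,\mathcal R_T-a-4\delta T
\qquad\text{whenever}\qquad
B\ \ge\ 2+\frac{6r}{\varepsilon}\log\Big(1+\frac{9rT}{a^2}\Big).
$$

A partition of unity on $\mathcal Z$ shows that every game in our setting satisfies the hypothesis for every $\delta>0$, with some finite $r$. For games of finite rank we take $\delta=0$ and obtain two consequences.

**Corollary 3.** *There is an absolute constant $C$ with the following property. If $\ell$ has rank at most $r$ and $\mathcal R_T\ge100r$, then for every $B\ge1$,*

$$
\frac{\mathcal R_T}{\mathcal R_T^{(B)}}\le C\left(1+\frac rB\log\Big(2+\frac{rT}{\mathcal R_T^2}\Big)\right)
\qquad\text{and}\qquad
\frac{\mathcal R_T}{\mathcal R_T^{(B)}}\le1+C\left(\frac{r\log T}{B}+\sqrt{\frac r{\mathcal R_T}}\right).
$$

**Corollary 4.** *Fix a game of finite rank whose minimax regret is not identically zero.*

1. *If $B_T/\log T\to\infty$, then $\mathcal R_T^{(B_T)}/\mathcal R_T\to1$.*
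2. *If $\mathcal R_T=\Omega(\sqrt T)$, the same conclusion holds whenever $B_T\to\infty$.*

The growth condition in the first part is necessary even for the quadratic loss (Section 5.1). The joint dependence on $r$, $T$ and $B$ in Corollary 3 is also sharp.

**Theorem 5.** *Let $r=r(T)$ and $B=B(T)$ be positive integers, with $r$ even and $rB=T^{o(1)}$. For each large $T$ there is a game with $r$ outcomes and convex quadratic losses in $[0,1]$ such that $\mathcal R_T\ge T^{2/5}$ and*

$$
\frac{\mathcal R_T}{\mathcal R_T^{(B)}}\ \ge\ (1-o(1))\Big(1+\frac{r\log T}{20B}\Big).
$$

Thus, for fixed small $\varepsilon$, order $\varepsilon^{-1}r\log T$ blocks are necessary in the worst case, as well as sufficient. We do not know whether the additive term $18r/\varepsilon$ in Theorem 2 is optimal.

## 3 First Steps

We identify an outcome $z$ with the function $\ell(z,\cdot)$, so that outcomes can be added and averaged. Let $\|\cdot\|$ be the supremum norm on such functions, and put

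$$
\Psi(x)=-\inf_{f\in\mathcal F}x(f).
$$

This is the negative of the functional $\Phi$ of [2], extended to a vector space. It is convex, positively homogeneous, subadditive and $1$-Lipschitz. With $m_t=\mathbb E[Z_t\mid Z_1^{t-1}]$, we have

$$
\mathcal R_T(\mathbf p)=\mathbb E\Big[\Psi\Big(\sum_{t}Z_t\Big)-\sum_{t}\Psi(m_t)\Big].\tag{1}
$$

It suffices to consider finitely supported $\mathbf p$. Indeed, partition $\mathcal Z$ into finitely many cells of diameter at most $\gamma$, and replace each outcome by a representative of its cell. Conditioning on the coarser history only averages the conditional means. By convexity and the Lipschitz property, (1) decreases by at most $2\gamma T$.

### 3.1 Regret for Block Distributions

It is convenient to let the adversary leave some rounds unused. Define $U_{0,n}=\Psi$ and

$$
U_{b,n}(x)=\sup_{0\le j\le n,\ q}\Big\{\mathbb E\,U_{b-1,n-j}(x+X_1+\dots+X_j)-j\,\Psi(m_q)\Big\},\tag{2}
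$$

where $q$ is finitely supported with mean $m_q$, and the $X_i$ are i.i.d. from $q$. By induction, $U_{b,n}$ is convex, $1$-Lipschitz, at least $\Psi$, and nondecreasing in $b$ and $n$. The number $v_b=U_{b,T}(0)$ is the optimal regret from $b$ blocks of total length at most $T$.

**Lemma 6.** *For $b,c\ge1$,*

$$
\mathcal R_T^{(b)}\le v_b\le\mathcal R_T^{(b+1)},\qquad v_{b+c}\le v_b+v_c,\qquad v_b\le16\,\mathcal R_T^{(b)}.
$$

The proof is in the Appendix.

### 3.2 Comparing Noise through Covariance

Suppose now that the outcomes span a space of dimension $r$. By John's theorem, this space has a Euclidean norm with $|x|\le\|x\|\le\sqrt r\,|x|$. Covariances are taken in this Euclidean structure, $\preceq$ is the positive semidefinite order, and $G(\Sigma)$ is a centered Gaussian vector with covariance $\Sigma$.

Write $X\le_{\rm cx}X'$ if $\mathbb EU(X)\le\mathbb EU(X')$ for every convex Lipschitz $U$. This relation survives the addition of an independent vector to both sides.

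Fix $0<\eta\le1/6$. Let $Y$ be the sum of two independent vectors with density $\kappa(y)\propto e^{-\eta\|y\|}$, the noise distribution of Hardt and Talwar [5]. The norm of each summand is Gamma distributed with shape $r$ and rate $\eta$, so

$$
\mathbb EY=0,\qquad\mathbb E\|Y\|\le2r/\eta .
$$

In the presence of $Y$, bounded noise and Gaussian noise can be exchanged in either direction, at a small cost in covariance.

**Lemma 7.** *Let $\xi$ have mean zero and covariance $\Sigma$, with $\|\xi\|\le1$. Then, with all summands independent,*

$$
Y+G(e^{-2\eta}\Sigma)\ \le_{\rm cx}\ Y+\xi\ \le_{\rm cx}\ Y+G(e^{2\eta}\Sigma).
$$

Pomatto, Strack and Tamuz [10] showed that suitable independent noise turns a strict comparison of variances on the real line into second-order stochastic dominance; see also [9] for quantitative conditions. Lemma 7 is a multivariate version of this phenomenon, with a single $Y$ that serves for every $\xi$.

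*Proof.* Let $U$ be convex and Lipschitz. Convolution with a narrow Gaussian changes $U$ uniformly little, so we may assume that $U$ is smooth, with bounded derivatives of every positive order. Put $V(x)=\mathbb EU(x+Y)$ and

$$
h_v=\partial_v^2V=(\partial_v^2U)*\kappa*\kappa\ \ge\ 0 .
$$

If $\|u\|\le1$, then $|\partial_u\kappa|\le\eta\kappa$ almost everywhere. Placing at most one derivative on each copy of $\kappa$ gives

$$
|\partial_uh_v|\le\eta h_v,\qquad|\partial_u^2h_v|\le\eta^2h_v.\tag{3}
$$

Let $h(x)=\frac12\mathbb Eh_\xi(x)=\frac12\operatorname{tr}(\Sigma\nabla^2V(x))$. Taylor's formula and the first bound in (3) yield

$$
\mathbb EV(\xi)-V(0)=\mathbb E\int_0^1(1-s)\,h_\xi(s\xi)\,ds\ \in\ \big[e^{-\eta}h(0),\ e^{\eta}h(0)\big].\tag{4}
$$

Next let $g(s)=\mathbb Eh(G(s\Sigma))$. The heat equation gives $g'(s)=\frac12\mathbb E\,\partial_\xi^2h(G(s\Sigma))$, so $|g'|\le\eta^2g/2$ by the second bound in (3). Applying the heat equation to $V$,

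$$
\mathbb EV(G(s\Sigma))-V(0)=\int_0^sg\ \in\ \big[se^{-\eta^2s/2}h(0),\ se^{\eta^2s/2}h(0)\big].
$$

At $s=e^{-2\eta}$ the upper endpoint is at most $e^{-\eta}h(0)$. At $s=e^{2\eta}\le2$ the lower endpoint is at least $e^{\eta}h(0)$. Comparison with (4) proves both claims. ∎

## 4 Upper Bounds on $\mathcal R_T$

### 4.1 Playing the Process Late

The idea is to simulate an arbitrary process privately, one window of rounds at a time. When a window ends, the adversary averages its conditional distributions and plays the average as one i.i.d. block. By convexity, averaging does not increase the subtracted term in (1).

The difficulty is that the fluctuations of this block arrive too late for the window just simulated. We keep them in reserve to drive later windows. To build up a surplus, we scale the simulation by a factor $\lambda<1$. The simulated noise then has its covariance multiplied by $\lambda^2$, while a block shortened by the factor $\lambda$ has its covariance multiplied only by $\lambda$.

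The proof expresses this accounting as a supermartingale. Windows are counted by the determinant argument used for rarely switching linear bandit algorithms [1]. Smoothing the value function of a restricted problem goes back to Krylov's analysis of piecewise constant controls [7]; see also [6]. Those results bound additive errors on a uniform time grid, whereas we need a relative error, even when the value is only logarithmic.

**Proof of Theorem 2.** Changing the loss by $\delta$ changes every $\mathcal R_T(\mathbf p)$ by at most $2\delta T$. The argument below uses only (1), and not convexity of the loss. We may therefore assume $\delta=0$. Since the conditions on $a$ and $B$ are monotone in $r$, and rank zero is trivial, we may also assume that the rank is exactly $r$. Set

$$
\eta=\varepsilon/6,\qquad\lambda=e^{-6\eta},\qquad\sigma=\frac a{3r}\ge\frac1\eta .
$$

Fix a finitely supported $\mathbf p$. Let $\xi_t=Z_t-m_t$, let $C_t$ be its covariance given $Z_1^{t-1}$, and put

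$$
A_t=\sigma^2I+\sum_{s\le t}C_s .
$$

Since the losses lie in $[0,1]$, we have $\|\xi_t\|\le1$ and $\operatorname{tr}C_t\le1$. The matrix $A_t$ is determined by $Z_1^{t-1}$.

*The windows.* Let $\tau_0=0$. If $\tau_k<T$, let $\tau_{k+1}$ be the first $t>\tau_k$ with $A_t\not\preceq e^\eta A_{\tau_k}$, or $T$ if there is none. Let $K$ be the number of windows, so that $\tau_K=T$. Each window before the last multiplies $\det A_t$ by more than $e^\eta$, and $\det A_T\le(\sigma^2+T/r)^r$. Hence, on every path,

$$
K\le b:=1+\Big\lfloor\frac r\eta\log\Big(1+\frac T{r\sigma^2}\Big)\Big\rfloor\le B-1 .
$$

Also $A_t\preceq(1+\sigma^{-2})A_{t-1}\preceq e^\eta A_{t-1}$, so $A_t\preceq e^{2\eta}A_{\tau_k}$ for $\tau_k\le t\le\tau_{k+1}$. For these $t$, the reserve

$$
\Sigma_{k,t}=e^{-2\eta}\lambda A_{\tau_k}-e^{2\eta}\lambda^2A_t=e^{-10\eta}\big(e^{2\eta}A_{\tau_k}-A_t\big)
$$

is positive semidefinite. So is $\Sigma_{K,T}$.

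*The potential.* Let $\mathbb E'$ denote expectation over auxiliary variables, with the path held fixed. Define

$$
x_{k,t}=\lambda\sum_{s\le\tau_k}m_s+\lambda\sum_{s\le t}\xi_s,
$$

$$
W_{k,t}=\mathbb E'\,U_{b-k,\,T-\tau_k}\big(x_{k,t}+Y+G(\Sigma_{k,t})\big)-\lambda\sum_{s\le\tau_k}\Psi(m_s).
$$

*One simulated round.* Condition on $Z_1^{t-1}$. This fixes the index $k$ with $\tau_k<t\le\tau_{k+1}$, as well as $\tau_k$ and $\Sigma_{k,t}$. We have

$$
x_{k,t}=x_{k,t-1}+\lambda\xi_t,\qquad\Sigma_{k,t-1}=\Sigma_{k,t}+e^{2\eta}\lambda^2C_t .
$$

The right inequality of Lemma 7, applied to $\lambda\xi_t$, gives

$$
\mathbb E\big[W_{k,t}\mid Z_1^{t-1}\big]\le W_{k,t-1}.\tag{5}
$$

*The end of a window.* Fix the path, and let $t=\tau_{k+1}$ and $n=t-\tau_k$. Let $q$ be the average of the $n$ conditional distributions in this window. Let $X_1,\dots,X_n$ be independent, each being a draw from $q$ with probability $\lambda$ and the zero vector otherwise.

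Their sum is a block whose length is at most $n$ and has mean $\lambda n$. Condition on this length and use (2), together with monotonicity of $U$ in its second index. For every $y$, we get

$$
U_{b-k,\,T-\tau_k}(y)\ \ge\ \mathbb E'\,U_{b-k-1,\,T-t}\Big(y+\sum_{i}X_i\Big)-\lambda n\Psi(m_q).\tag{6}
$$

With sums over $\tau_k<s\le t$, we have

$$
nm_q=\sum_sm_s,\qquad n\Psi(m_q)\le\sum_s\Psi(m_s),\qquad n\operatorname{Cov}(X_1)\succeq\lambda n\operatorname{Cov}(q)\succeq\lambda\sum_sC_s .
$$

The last two inequalities follow from the law of total covariance. Moreover $\|X_i-\lambda m_q\|\le1$, since both functions take values in $[0,1]$. Applying the left inequality of Lemma 7 to these $n$ vectors in turn gives

$$
Y+\sum_i(X_i-\lambda m_q)\ \ge_{\rm cx}\ Y+G\Big(e^{-2\eta}\lambda\sum_sC_s\Big).
$$

The covariance on the right is $\Sigma_{k+1,t}-\Sigma_{k,t}$, and $x_{k+1,t}=x_{k,t}+\lambda nm_q$. Averaging (6) over $y=x_{k,t}+Y+G(\Sigma_{k,t})$ therefore yields

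$$
W_{k,t}\ge W_{k+1,t}.\tag{7}
$$

*Conclusion.* Let $W_t=W_{k,t}$ for the largest $k$ with $\tau_k\le t$. By (5) and (7), $(W_t)$ is a supermartingale. Since $\Sigma_{0,0}\preceq\sigma^2I$,

$$
W_0\le v_b+\mathbb E\|Y\|+\mathbb E\|G(\sigma^2I)\|\le v_b+\frac{2r}\eta+r\sigma\le v_b+a .
$$

At the end, $x_{K,T}=\lambda\sum_tZ_t$. The bound $U_{b-K,0}\ge\Psi$, Jensen's inequality and homogeneity give

$$
W_T\ge\lambda\Big(\Psi\Big(\sum_tZ_t\Big)-\sum_t\Psi(m_t)\Big).
$$

Thus $\lambda\mathcal R_T(\mathbf p)\le v_b+a\le\mathcal R_T^{(B)}+a$, by Lemma 6. Take the supremum over $\mathbf p$. ∎

The vector $Y$ is used in every comparison but is paid for only once. This is why the additive term does not depend on $T$.

### 4.2 Any Number of Blocks

**Proof of Corollary 3.** Note that $T\ge\mathcal R_T\ge100r$. Theorem 2 with $\varepsilon=1$ and $a=0.18\,\mathcal R_T$ gives $\mathcal R_T^{(b)}\ge\mathcal R_T/6$ for some

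$$
b=O\big(r\log(2+rT/\mathcal R_T^2)\big)=O(r\log T).
$$

By Lemma 6,

$$
\mathcal R_T\le6v_b\le6\lceil b/B\rceil v_B\le96\lceil b/B\rceil\,\mathcal R_T^{(B)}.
$$

This is the first bound.

For the second, put $\varepsilon=8r\log T/B+\sqrt{r/\mathcal R_T}$. If $\varepsilon>1/38$, it follows from the first bound after increasing $C$. Otherwise take $a=18r/\varepsilon$, which is at most $18\varepsilon\mathcal R_T$. Then $1+9rT/a^2\le T$ and

$$
B\ge\frac{8r\log T}\varepsilon\ge2+\frac{6r\log T}\varepsilon .
$$

Theorem 2 gives $\mathcal R_T^{(B)}\ge(1-19\varepsilon)\mathcal R_T$, so the ratio is at most $1+38\varepsilon$. ∎

### 4.3 Fixed Games

For a fixed game the additive term is always negligible, by the following lemma. Its proof, in the Appendix, uses the classical device of a uniform prior on the bias of a coin.

**Lemma 8.** *Either $\mathcal R_T=0$ for all $T$, or $\mathcal R_T=\Omega(\log T)$.*

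**Proof of Corollary 4.** The first part follows from Lemma 8 and the second bound of Corollary 3. For the second part, suppose $\mathcal R_T\ge c\sqrt T$ for large $T$. Fix $\varepsilon$ and take $a=\varepsilon c\sqrt T$ in Theorem 2. For large $T$, we obtain $\mathcal R_T^{(B)}\ge(1-2\varepsilon)\mathcal R_T$ as soon as

$$
B\ge2+\frac{6r}\varepsilon\log\Big(1+\frac{9r}{c^2\varepsilon^2}\Big).
$$

The right side does not depend on $T$. ∎

In particular, $O(\varepsilon^{-1}N\log(N/\varepsilon))$ blocks attain a $1-\varepsilon$ fraction of the exact value of the game with $N\ge2$ experts, for all large $T$.

## 5 Lower Bounds for Special Cases

To show that many blocks are needed, we bound the contribution of each one. Let $S_b$ be the sum of the outcomes in the first $b$ blocks, and let $\mu_b$ be the conditional mean of $S_b-S_{b-1}$ at the start of block $b$. By (1), homogeneity and subadditivity, a $B$-block distribution satisfies

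$$
\mathcal R_T(\mathbf p)=\sum_{b=1}^B\mathbb E\big[\Psi(S_b)-\Psi(S_{b-1})-\Psi(\mu_b)\big]\le\sum_{b=1}^B\mathbb E\big[\Psi(S_b)-\Psi(S_{b-1}+\mu_b)\big].\tag{8}
$$

Ratios of regrets do not change when the loss is rescaled, so we use convenient units in this section.

### 5.1 Quadratic Loss

Let $\ell(z,f)=(z-f)^2$ on $[-1,1]^2$. After $t$ rounds, the negative of the minimal cumulative loss is $(\sum_sz_s)^2/t-\sum_sz_s^2$. A block covering rounds $s+1,\dots,t$ thus contributes at most $1-s/t$ to (8).

The first nonempty block contributes at most $1$. For the others, the numbers $\log(t/s)$ sum to at most $\log T$. Concavity of $1-e^{-x}$ gives

$$
\mathcal R_T^{(B)}\le1+B\big(1-T^{-1/B}\big).
$$

On the other hand, $\mathcal R_T\ge(1-o(1))\log T$ [12, 2]. With $B\le c\log T$ blocks, the attained fraction is therefore asymptotically at most $c(1-e^{-1/c})<1$.

### 5.2 A Triangular Game

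To gain a factor of $r$, we combine many quadratic games so that they can be exploited one after another, but not at the same time. Each outcome for a later game adds a large curvature to all earlier games.

**Proof of Theorem 5.** Put $d=r/2$, $\rho=T^{-2/5}$ and $\Lambda=T^{1/4}$. Let $\mathcal F=[-\rho,\rho]^d$ and $\mathcal Z=\{1,\dots,d\}\times\{\pm1\}$, and define

$$
\ell\big((j,s),w\big)=w_j^2-2sw_j+\Lambda\sum_{i<j}w_i^2 .
$$

For large $T$ we have $|\ell|\le3\rho$, so $\frac12+\ell/(6\rho)$ takes values in $[0,1]$. Let $u=d\log T/(5B)$. We show that, in the units of $\ell$,

$$
\mathcal R_T\ge(1-o(1))\,Bu,\qquad\mathcal R_T^{(B)}\le(1+o(1))\,B(1-e^{-u}).\tag{9}
$$

This suffices, since $u/(1-e^{-u})\ge1+u/2$, and rescaling multiplies the regret by $T^{2/5}/6$.

*The unrestricted adversary.* Draw $\theta_1,\dots,\theta_d$ independently from the density $\rho^{-1}\cos^2(\pi\theta/(2\rho))$ on $[-\rho,\rho]$, whose Fisher information is $\pi^2/\rho^2$. Divide time into $d$ stages, each of at least $n=\lfloor T/d\rfloor$ rounds. Let $\nu=2\Lambda\rho$, so that $d\nu\to0$.

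In stage $j$, outcomes are i.i.d. given $\theta$. The index equals $i<j$ with probability $q_i=\nu$, and equals $j$ with probability $q_j=1-(j-1)\nu$. Put

$$
c_i=q_i+\Lambda\sum_{i<l\le j}q_l\le\Lambda .
$$

Given the index $i$, the sign has mean $\theta_ic_i/q_i$. This is at most $1/2$ in absolute value for $i<j$, and equals $\theta_j$ for $i=j$.

Given $\theta$, the expected loss of $w$ in this stage is $\sum_{i\le j}c_i(w_i^2-2\theta_iw_i)$. It exceeds the expected loss of $\theta$ by at least $(1-d\nu)(w_j-\theta_j)^2$.

After $t$ rounds of stage $j$, the history depends on $\theta_j$ only through at most $t$ signs of mean $\theta_j$. Its Fisher information about $\theta_j$ is thus at most $t/(1-\rho^2)$. The van Trees inequality [4] bounds the mean squared error of any estimator below by the reciprocal of the sum of the expected data information and the prior information. Hence any move based on this history satisfies

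$$
\mathbb E(w_j-\theta_j)^2\ge\frac{1-\rho^2}{t+\pi^2/\rho^2}.
$$

Using $\theta$ as the comparator and summing over rounds,

$$
\mathcal R_T\ge(1-d\nu)(1-\rho^2)\,d\log\Big(1+\frac{n\rho^2}{\pi^2}\Big)=(1-o(1))\frac{d\log T}5 .
$$

*One block.* Fix a $B$-block distribution. Let $n_{b,i}$ be the conditional expected number of outcomes with index $i$ in block $b$, and let $N_{b,i}=\sum_{b'\le b}n_{b',i}$. The loss separates over coordinates. The right side of (8) is therefore $\mathbb E\sum_{b,i}g_{b,i}$, where $g_{b,i}$ is the expected contribution of coordinate $i$, given the history before block $b$.

Condition on that history. The $i$th coordinate of $S_{b-1}+\mu_b$ is a quadratic $Q$ with leading coefficient $H_{b,i}\ge0$. The $i$th coordinate of $S_b$ is $Q(w)+\zeta_2w^2-2\zeta_1w$, where $\zeta_1,\zeta_2$ are centered and

$$
\mathbb E\zeta_1^2\le n_{b,i},\qquad\mathbb E\zeta_2^2\le n_{b,i}+\Lambda^2T .
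$$

Let $D=|\zeta_1|+\rho|\zeta_2|$. Then

$$
(\mathbb ED^2)^{1/2}\le D_{b,i}:=\sqrt{n_{b,i}}+2T^{7/20}.
$$

If $w^*$ minimizes $Q$ on $[-\rho,\rho]$, then $Q(w)-Q(w^*)\ge H_{b,i}(w-w^*)^2$ on that interval. The random term has mean zero at $w^*$ and is $2D$-Lipschitz on the interval. Consequently

$$
g_{b,i}\le\mathbb E\max_{0\le y\le2\rho}\big(2Dy-H_{b,i}y^2\big)\le\min\Big\{4\rho D_{b,i},\ \frac{D_{b,i}^2}{H_{b,i}}\Big\}.\tag{10}
$$

*Summing over blocks.* For each index, its running count minus the sum of its conditional probabilities is a martingale with variance at most $T$. By Doob's inequality, all $d$ martingales stay within $T^{3/5}$, except with probability $dT^{-1/5}$. Since (10) always gives $g_{b,i}\le12T^{1/10}$, the exceptional event contributes $o(1)$ to (8). Outside it,

$$
H_{b,i}\ge N_{b,i}-T^{3/5},\qquad H_{b,i}\ge\Lambda\big(N_{b,j}-T^{3/5}\big)\quad\text{for }j>i .
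$$

Fix $0<\gamma<1/20$, and put $L=T^{4/5-\gamma}$ and $L'=T^{4/5-2\gamma}$. Call $i$ *active* in block $b$ if $N_{b,i}\ge L$. For large $T$, we apply (10) in three cases.

- If $i$ is not active, then $D_{b,i}\le3\sqrt L$, so $g_{b,i}\le12T^{-\gamma/2}$.
- If some $j>i$ is active, then $g_{b,i}\le9T/(\Lambda L/2)=18T^{\gamma-1/20}$.
- If $i$ is the largest active index, then $T^{7/20}\le T^{-1/40}\sqrt{N_{b,i}}$, so

$$
g_{b,i}\le\frac{n_{b,i}}{N_{b,i}}+O(T^{-1/40})\le\frac{n_{b,i}}{N_{b,i}+L'}+O(T^{-1/40}+T^{-\gamma}).
$$

Since $dB=T^{o(1)}$, all the polynomially small terms sum to $o(1)$. The third case occurs at most once per block, and its main term is at most $1-e^{-\Delta_b}$, where

$$
\Delta_b=\sum_{i=1}^d\log\frac{N_{b,i}+L'}{N_{b-1,i}+L'} .
$$

For large $T$, we have $\sum_b\Delta_b\le d\log(1+T/L')\le(1+11\gamma)Bu$. Concavity of $1-e^{-x}$ gives

$$
\mathcal R_T^{(B)}\le B\big(1-e^{-(1+11\gamma)u}\big)+o(1)\le(1+11\gamma)\,B(1-e^{-u})+o(1).
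$$

The additive error can be absorbed, because $B(1-e^{-u})\ge1-e^{-Bu}\to1$. As $\gamma$ is arbitrarily small, (9) follows. ∎

Taking $B=1$ gives games with $K$ outcomes in which $\mathcal R_T/\mathcal R_T^{\mathrm{i.i.d.}}=\Omega(K\log T)$, matching the upper bound of [3]. The gap of $K$ in Theorem 1.9 of [3] concerns a particular algorithm, whereas the gap here is between the two values themselves.

## Appendix

**Proof of Lemma 6.** Clearly $\mathcal R_T^{(b)}\le v_b$. Suppose $b$ blocks have used $n\ge1$ rounds, with sum $x$. Fill the remaining rounds with one block drawn from the empirical distribution of the outcomes so far. By Jensen's inequality, this changes the regret by at least

$$
\Psi(Tx/n)-\Psi(x)-(T-n)\Psi(x/n)=0 .
$$

If $n=0$, repeat any fixed outcome. This proves $v_b\le\mathcal R_T^{(b+1)}$.

Subadditivity of $\Psi$ gives $U_{c,n}(x)\le\Psi(x)+v_c$ for $n\le T$. Applying (2) another $b$ times gives $U_{b+c,n}\le U_{b,n}+v_c$, and hence $v_{b+c}\le v_b+v_c$.

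For $b\ge2$, we now have $v_b\le2v_{b-1}\le2\mathcal R_T^{(b)}$. It remains to treat $b=1$. Fix $q$ and $1\le n\le T$, and let

$$
J=\mathbb E\Psi\Big(\frac1n\sum_{i\le n}X_i\Big)-\Psi(m_q),\qquad X_i\text{ i.i.d. from }q .
$$

We must show that $nJ\le16\mathcal R_T^{(1)}$. We use the genealogy of the Wright–Fisher model [8]. Generation $0$ consists of $T$ independent draws from $q$, and each later generation consists of $T$ draws with replacement from the preceding one. Each generation is an i.i.d. block of length $T$, so the mean $M_j$ of generation $j$ satisfies

$$
\mathbb E\Psi(M_j)-\Psi(m_q)\le(j+1)\,\mathcal R_T^{(1)}/T.\tag{11}
$$

Trace ancestors backward. A set of $k\le T$ individuals has an expected number of distinct parents equal to

$$
T\big(1-(1-1/T)^k\big)\le k-\frac1T\binom k2+\frac1{T^2}\binom k3\le k-\frac{k(k-1)}{3T}.
$$

Let $1+e_j$ be the expected number of ancestors of a whole generation, $j$ steps back. Jensen's inequality gives $e_{j+1}\le e_j-e_j^2/(3T)$, and so $e_j\le3T/j$.

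Take $j=\lceil6T/n\rceil$. By Markov's inequality, generation $j$ has at most $n$ ancestors in generation $0$ with probability at least $1/2$. Given such a genealogy, $M_j$ is a fixed convex combination of $n$ independent draws from $q$, possibly with some zero weights. Averaging over permutations of the weights shows that the conditional expectation of $\Psi(M_j)-\Psi(m_q)$ is at least $J$. For any other genealogy it is nonnegative. Since $j+1\le8T/n$, (11) gives $J/2\le8\mathcal R_T^{(1)}/n$. ∎

**Proof of Lemma 8.** If $\Psi$ is affine on the convex hull of $\mathcal Z$, then (1) vanishes for every $\mathbf p$. Otherwise there are finitely supported distributions $q_0,q_1$ for which

$$
\phi(\theta)=\Psi\big((1-\theta)m_{q_0}+\theta m_{q_1}\big)
$$

is not affine on $[0,1]$. Let $g(\theta)=(1-\theta)\phi(0)+\theta\phi(1)-\phi(\theta)$. This function is concave and Lipschitz, vanishes at $0$ and $1$, and has positive integral.

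Draw $\theta$ uniformly from $[0,1]$, draw independent Bernoulli$(\theta)$ labels $y_t$, and draw $Z_t$ from $q_{y_t}$. By Jensen's inequality, $\mathbb E\Psi(\sum_tZ_t)\ge T\int_0^1\phi$.

The posterior mean of $\theta$ after $t-1$ labels is uniform on $\{1/(t+1),\dots,t/(t+1)\}$. Revealing the past labels can only increase $\mathbb E\Psi(m_t)$, so $\mathbb E\Psi(m_t)\le\frac1t\sum_{j=1}^t\phi(j/(t+1))$. The affine part of $\phi$ cancels, leaving

$$
\mathcal R_T\ge\sum_{t=1}^T\left[\frac1t\sum_{j=1}^tg\Big(\frac j{t+1}\Big)-\int_0^1g\right].
$$

Since $g'$ is monotone and bounded, the trapezoidal rule gives $\frac1{t+1}\sum_{j=1}^tg(j/(t+1))=\int_0^1g-O(t^{-2})$. The $t$th bracket is therefore $t^{-1}\int_0^1g-O(t^{-2})$, and summing over $t$ proves the lemma. ∎
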